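# A SHORT PROOF OF CONSISTENCY FOR MINIMUM SCATTER SERIES DISCRIMINANTS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jones's consistency theorem for series discriminants with a nearest neighbor stopping rule is derived from the Pythagorean identity and the law of large numbers in a fixed dimension. The basis functions are assumed to be square integrable, and to approximate the optimal discriminant, under the mixture of the two classes. The original proof uses this condition tacitly. It holds for every basis when the class densities are bounded by a multiple of the reference density, and an example shows that it cannot be omitted in general.

**Key Words**

Discrimination. Within-class scatter. Series expansions. Nearest neighbor error. Discrepancy principle.

## I. Introduction and Summary

Jones [1] estimates an optimal binary discriminant by minimizing sample scatter over the first $M$ terms of an orthonormal series. Among the values of $M$ that pass a regularization test, he takes the one whose scatter is closest to a nearest neighbor estimate of the optimal scatter. His main result (Theorem 3 of [1]) is that this procedure is consistent. His proof constructs two further orthonormal systems, one of them random and of random length. It then follows their coefficients as the selected dimension grows, and bounds a head and two tails.

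The proof given here needs no auxiliary system and no information about the size of the selected dimension. The squared sample distance between two fits equals the difference of their scatters. The selection rule therefore keeps the selected fit close to any *fixed-dimensional* fit with nearly optimal scatter, and for such a fit the law of large numbers suffices.

In II we prove the two background facts that are needed. In III we prove the consistency theorem, and obtain Jones's corollary with it. No result of [1] is assumed.

One hypothesis must be made explicit. The theorem in [1] is stated for any basis of the reference space $L_2(q)$. Its proof, however, takes the centered basis functions to lie in, and to span densely, a subspace of $L_2(p)$, where $p$ is the class mixture. We use only a consequence of this, condition (A) of III. That condition is automatic when $p/q$ is bounded, as in the uniform setting of Sections IV and V of [1]. In IV we show that the statement is false if (A) is simply dropped.

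The selection rule is a form of Morozov's discrepancy principle [2]. Comparing two projection estimates through their residuals is a known device: see Blanchard, Hoffmann and Reiß [3, proof of Proposition 3.1] and Stankewitz [4, Lemma 2.2]. Lower bounds on sample Gram matrices are likewise standard in the stability theory of least squares [5]. The contribution here is the observation that Jones's two rules fit together to give the single inequality (9) below. We know of no earlier proof of his theorem other than the one in [1].

## II. Background: Minimum Scatter and Nearest Neighbor Error

Let $p_1,p_2$ be distinct bounded measurable probability densities on an open set $Q\subset R^d$. Let $q$ be a positive probability density on $Q$, and assume $p_1>\kappa q$ for a constant $\kappa>0$. Fix $0<\alpha<1$, and put

$$\beta=1-\alpha,\qquad p=\alpha p_1+\beta p_2 .$$

The norms of $L_2(p)$ and $L_2(q)$ satisfy $\|g\|_p^2\ge\alpha\kappa\|g\|_q^2$. The data $X_1,X_2,\dots$ are independent labeled observations. Each class has positive prior probability, and class $i$ has density $p_i$.

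We treat populations and samples together. For any two probability measures $\mu,\nu$ on $Q$, write

$$\langle f,g\rangle=\alpha E_\mu fg+\beta E_\nu fg,\qquad \|g\|^2=\langle g,g\rangle,\qquad \Delta g=E_\nu g-E_\mu g .$$

Call $g$ *normalized* if $E_\mu g=0$ and $E_\nu g=1$. The *within-class scatter* of a normalized function is

$$W(g)=\alpha\operatorname{Var}_\mu g+\beta\operatorname{Var}_\nu g=\|g\|^2-\beta .$$

The link between minimum scatter and optimal discrimination goes back at least to [6]. We use the following form of Theorem 1 of [1].

**Theorem 1.** Let $V$ be a space of functions that contains the constants and is a Hilbert space under $\langle\cdot,\cdot\rangle$. Suppose $0\ne h_V\in V$ satisfies $\Delta g=\langle g,h_V\rangle$ for all $g\in V$. Then

$$f_V=\beta+\frac{h_V}{\|h_V\|^2}\quad\text{is normalized, and}\quad W(f_V)=\frac1{\|h_V\|^2}-\alpha\beta. \tag{1}$$

Every normalized $g\in V$ satisfies

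$$W(g)-W(f_V)=\|g-f_V\|^2 . \tag{2}$$

**Proof.** Since $\langle1,h_V\rangle=\Delta1=0$, we have $\langle f_V,1\rangle=\beta$ and $\Delta f_V=1$. These two equations say that $f_V$ is normalized. Also $\|f_V\|^2=\beta^2+\|h_V\|^{-2}$, which gives (1). If $g$ is normalized, then $g-f_V$ has mean zero under both measures. It is therefore orthogonal to $1$ and $h_V$, hence to $f_V$, and (2) is the Pythagorean identity. ∎

From now on, $W$ and $\Delta$ without subscripts refer to the densities $p_1,p_2$. On $V=L_2(p)$ the functional $\Delta$ is represented by the bounded function $h=(p_2-p_1)/p$. With $D=\|h\|_p^2>0$, the normalized function of least scatter and its scatter are

$$\bar f=\beta+h/D,\qquad \bar W=1/D-\alpha\beta .$$

Put $\eta=\beta p_2/p=\beta+\alpha\beta h$. Then $\bar f$ is increasing in $\eta$, hence in $p_2/p_1$, so thresholding $\bar f$ gives the likelihood ratio tests. Since $\int hp=0$,

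$$\epsilon_\infty:=2\int\eta(1-\eta)\,p=2\alpha\beta(1-\alpha\beta D),\qquad\text{whence}\qquad \bar W=\frac{\epsilon_\infty}{2-\epsilon_\infty/(\alpha\beta)} . \tag{3}$$

The last denominator equals $2\alpha\beta D>0$.

Let $X_i'$ be the Euclidean nearest neighbor of $X_i$ among the other points of $X_1,\dots,X_N$. Let $\xi_i$ be the indicator that $X_i$ and $X_i'$ have different classes, and let $\hat\epsilon_N=N^{-1}\sum_i\xi_i$ be the leave-one-out error. Define

$$\hat W_N=\frac{\hat\epsilon_N}{2-\hat\epsilon_N/(\alpha\beta)} , \tag{4}$$

with any value if the denominator vanishes.

The next result is classical (see [7], [8]) and is proved to keep the paper self-contained. The conditioning on the second neighbor is taken from [1].

**Theorem 2.** If class 1 has prior probability $\alpha$, then $\hat\epsilon_N\to\epsilon_\infty$ and $\hat W_N\to\bar W$ in probability.

**Proof.** Here the $X_i$ have density $p$, and $\eta$ is the posterior probability of class 2. The distance $R$ from $X_1$ to its second nearest neighbor tends to zero almost surely. Given $X_1=x$ and $R$, the point $X_1'$ has density proportional to $p$ on the ball $B(x,R)$. Now

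$$|\eta(y)-\eta(x)|\,p(y)\le|p_2(y)-p_2(x)|+|p(y)-p(x)| .$$

So Lebesgue's differentiation theorem shows that, for almost every $x$, the $p$-average of $|\eta-\eta(x)|$ over $B(x,r)$ tends to zero with $r$. By bounded convergence, $E|\eta(X_1')-\eta(X_1)|\to0$.

Given all the positions, the classes are independent. For $i=1,2$ the conditional mean of $\xi_i$ is thus

$$\eta(X_i)(1-\eta(X_i'))+\eta(X_i')(1-\eta(X_i)),$$

which tends in probability to $2\eta(X_i)(1-\eta(X_i))$. Since $X_i'\to X_i$, the points $X_1,X_1',X_2,X_2'$ are distinct with probability tending to one, and on that event $\xi_1,\xi_2$ are conditionally independent. Hence $E\xi_1\to\epsilon_\infty$ and $E\xi_1\xi_2\to\epsilon_\infty^2$. By symmetry, $E\hat\epsilon_N\to\epsilon_\infty$ and $\operatorname{Var}\hat\epsilon_N\to0$. Now apply (3). ∎

The same proof applies to any distance inducing the usual topology whose spheres are null and whose balls obey the differentiation theorem.

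## III. Series Expansions and the Consistency Theorem

Let $\varphi_1\equiv1,\varphi_2,\dots$ be an orthonormal basis of $L_2(q)$, and let $V_M$ be the span of its first $M$ members. We assume:

> **(A)** Each $\varphi_i$ belongs to $L_2(p)$, and $\bar f$ lies in the $L_2(p)$-closure of their span.

If $p/q$ is bounded, the two norms are equivalent and every basis satisfies (A).

Let $\mu_N,\nu_N$ be the empirical measures of the two classes. Almost surely both are defined for all large $N$. Write $\langle\cdot,\cdot\rangle_N$, $\|\cdot\|_N$ and $\Delta_N$ for the corresponding objects of II, and call $g$ *sample-normalized* if it is normalized for this pair.

Call $M$ *admissible* if $V_M$ contains a sample-normalized function and passes Jones's regularization test:

$$\operatorname{Var}_{\mu_N}g>\kappa\|g\|_q^2\qquad\text{for every sample-normalized } g\in V_M . \tag{5}$$

Suppose $M$ is admissible and $u\in V_M$ has mean zero under both $\mu_N$ and $\nu_N$. Apply (5) to $g+tu$, divide by $t^2$, and let $t\to\infty$. This gives

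$$\|u\|_N^2\ge\alpha\operatorname{Var}_{\mu_N}u\ge\alpha\kappa\|u\|_q^2 . \tag{6}$$

In particular, no nonzero member of $V_M$ vanishes on the sample. So $M\le N$, and $\|\cdot\|_N$ is a norm on $V_M$. By Theorem 1, $V_M$ has a unique sample-normalized function $f_{N,M}$ of least sample scatter. Call that scatter $J_{N,M}$.

Jones's estimate is $f_N=f_{N,\hat M}$, where

$$\hat M\ \text{ minimizes }\ |J_{N,M}-\hat W_N|\ \text{ over the admissible } M. \tag{7}$$

Ties may be broken in any way, and we put $f_N=0$ if no index is admissible. Since $J_{N,M}$ is nonincreasing in $M$, the sequential algorithm of [1] produces such a minimizer.

**Theorem 3.** Assume (A). Let $\hat W_N$ be any estimate tending to $\bar W$ in probability, such as (4) when class 1 has prior probability $\alpha$. Then

$$\|f_N-\bar f\|_q\to0\quad\text{in probability.}$$

If $\hat W_N\to\bar W$ almost surely, the conclusion holds almost surely.

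**Proof.** *A fixed dimension.* The orthogonal projection $h_m$ of $h$ on $V_m$ in $L_2(p)$ represents $\Delta$ on $V_m$. By (A), $h_m\to h$. So for large $m$ we have $h_m\neq0$, and by (1) the population minimizers $f_m=f_{V_m}$ satisfy

$$\|f_m-\bar f\|_q\to0,\qquad W(f_m)\to\bar W\qquad(m\to\infty). \tag{8}$$

Fix $m$ with $h_m\ne0$, and let $N\to\infty$. The class averages of the finitely many functions $\varphi_i\varphi_j$, $i,j\le m$, converge almost surely to their expectations. This has two consequences.

- The quadratic form $E_{\mu_N}g^2-\kappa\|g\|_q^2$ on $V_m$ converges to the positive definite form $\int g^2(p_1-\kappa q)$. It is therefore eventually positive definite, which gives (5).
- The function representing $\Delta_N$ on $V_m$ has coefficient vector $G_N^{-1}b_N$, where $G_N=(\langle\varphi_i,\varphi_j\rangle_N)$ and $b_N=(\Delta_N\varphi_i)$. The limit of $G_N$ is a nonsingular Gram matrix, so this function converges to $h_m\neq 0$.

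By (1), almost surely $m$ is eventually admissible, $f_{N,m}\to f_m$ in $V_m$, and $J_{N,m}\to W(f_m)$.

*The selected dimension.* Suppose $m$ is admissible. One of $V_m$ and $V_{\hat M}$ contains the other. Both $f_N$ and $f_{N,m}$ are sample-normalized members of the larger space, and one of them is its minimizer. Using (6), (2) and (7) in turn,

$$\alpha\kappa\|f_N-f_{N,m}\|_q^2\;\le\;\|f_N-f_{N,m}\|_N^2\;=\;|J_{N,\hat M}-J_{N,m}|\;\le\;2\,|J_{N,m}-\hat W_N| . \tag{9}$$

The triangle inequality now gives

$$\|f_N-\bar f\|_q\le\|f_m-\bar f\|_q+\Big(\frac{2\,(W(f_m)-\bar W)}{\alpha\kappa}\Big)^{1/2}+r_{N,m}.$$

For fixed $m$, the remainder $r_{N,m}$ tends to zero in probability, and almost surely if $\hat W_N\to\bar W$ almost surely. By (8), the other two terms can be made arbitrarily small by the choice of $m$. ∎

Jones also considers discarding offending basis functions instead of stopping at them.

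**Corollary.** Go through $\varphi_2,\varphi_3,\dots$ in order, discarding $\varphi_i$ whenever (5) fails on the span of $\varphi_i$ and the functions already retained. Apply rule (7) to the initial spans of the retained sequence. Under the hypotheses of Theorem 3, its conclusions hold for the resulting estimate.

**Proof.** The new spaces are nested, which is all that (9) requires of them besides admissibility. For fixed large $m$, condition (5) eventually holds on $V_m$, hence on its subspaces. Then none of $\varphi_1,\dots,\varphi_m$ is discarded, so $V_m$ is among the candidates and the proof above applies. ∎

## IV. An Example in Which Condition (A) Fails

This section is not needed for the proof. It shows that completeness in $L_2(q)$ alone does not suffice. Take

$$Q=(0,1),\qquad p_1=1,\qquad p_2=2x,\qquad q=3x^2,\qquad \kappa=1/4,$$

and let class 1 have prior probability $\alpha$. All the assumptions of II hold.

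**Theorem 4.** For these densities there is an orthonormal basis $\varphi_1\equiv1,\varphi_2,\dots$ of $L_2(q)$, consisting of bounded functions, for which $f_N$ does not converge to $\bar f$ in $L_2(q)$ in probability.

**Proof.** Let $H$ be the space of bounded measurable $g$ with $\Delta g=0$. It contains the constants. The function $e_t=1_{(0,t)}/(t^2-t)$ has $\Delta e_t=1$ and $\|e_t\|_q^2=t/(1-t)^2$. So every bounded $g$ is the $L_2(q)$-limit, as $t\to0$, of $g-(\Delta g)e_t\in H$. We may therefore choose $g_1,g_2,\dots\in H$ dense in $L_2(q)$.

Starting from $\varphi_1\equiv1$, we build the basis inside $H$ in rounds. Suppose round $k$ begins with $\varphi_1,\dots,\varphi_m$. By the law of large numbers, choose $N_k\ge k$ so that, with probability at least $3/4$, both classes occur and

$$|\Delta_{N_k}g|\le\|g\|_q/k\qquad\text{for all } g\in V_m . \tag{10}$$

The members of $H$ vanishing outside $I=(0,1/(8N_k))$ form an infinite-dimensional space. Choose one, $s$, outside $V_m$. Extend the basis by Gram–Schmidt, first with $s$, then with $g_k$ unless it is already in the span. The final system is complete, because its span contains every $g_k$.

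Since $p\le2$, a sample of size $N_k$ misses $I$ with probability at least $3/4$. So with probability at least $1/2$ it misses $I$ and (10) holds. On this event $s\in V_{m+1}$ vanishes on the sample, and by (6) no $M>m$ is admissible. By (10), every sample-normalized $g\in V_m$ has $\|g\|_q\ge k$. Hence either $f_{N_k}=0$ or $\|f_{N_k}\|_q\ge k$. As $0<\|\bar f\|_q<\infty$, convergence in probability fails. ∎
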